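# Linear Constraints Restore the Dimension Factor in Zeroth-Order Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order optimization (ZO) can be far cheaper than its classical theory suggests. Suppose that an $L$-smooth objective with initial gap $\Delta$ has Hessians of nuclear norm at most $rL$. Without constraints, $\mathcal O(rL\Delta/\epsilon^2)$ function values then suffice to find an $\epsilon$-stationary point in any dimension $d$. Under constraints, random gradient estimators are observed to lose their advantage. We prove that no algorithm can avoid this loss. We construct a polyhedron with $m$ inequalities, known to the algorithm, and smooth objectives whose Hessians have polylogarithmic rank at every point. On these problems, every randomized algorithm needs $\widetilde\Omega(\min\{m,d\}L\Delta/\epsilon^2)$ exact function values, even if it may query infeasible points. A simple block method matches the bound up to logarithmic factors. Thus $d$ linear inequalities raise the query complexity of the same class of objectives from $\widetilde{\mathcal O}(\epsilon^{-2})$ to $\widetilde\Theta(d\epsilon^{-2})$.

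## 1 Introduction

Many systems can be optimized only through their input-output behavior. Following Jin et al. (2025), we consider

$$\min_{x\in\mathbb R^d}h(x)\qquad\text{s.t. } c_j(x)\le 0,\quad j=1,\dots,m,\tag{1}$$

where $h$ is $L$-smooth, possibly nonconvex, and accessible only through exact values. Let $\Delta$ bound the initial objective gap, and write

$$T=L\Delta/\epsilon^2,\qquad \bar m=\min\{m,d\}.$$

Gradient descent reaches an $\epsilon$-stationary point in $\mathcal O(T)$ steps.

There are two standard substitutes for its gradients. *Coordinate-wise gradient estimation* (CGE) spends $d+1$ queries per step, and *randomized gradient estimation* (RGE) spends two (Nesterov and Spokoiny, 2017). Without constraints, RGE can also be much cheaper overall. If $\|\nabla^2h(x)\|_*\le rL$ everywhere, it needs only $\mathcal O(rT)$ queries (Akiyama, 2026). A small effective dimension $r$ is the usual explanation for the success of ZO on very large models (Malladi et al., 2023; Yue et al., 2023).

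Constrained problems behave differently. Jin et al. (2025) report that RGE converges slowly on (1), and attribute this to its variance. Their block estimators bring the cost of one step down to $\mathcal O(1)$ queries, yet their overall bounds carry the factor $d$ for every block size. This leads to the following question:

*Can a better estimator or a better block size give constrained problems the dimension-free query complexity of unconstrained ones?*

A one-time cost of order $d$ would not be surprising, because minimizing a linear function over a cube amounts to learning the signs of its coefficients. A bound such as $\mathcal O(d+rT)$ would allow for that cost and still make each step cheap on average. We show that no such bound exists. The constraints must be paid for again at essentially every one of the $T$ steps.

### 1.1 Main Contributions

We take the constraints to be affine and reveal them to the algorithm. The lower bounds therefore also hold when the constraints are black boxes.

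**Table 1.** Randomized query complexity with exact function values.

| Feasible set | Curvature condition | Lower bound | Upper bound |
|---|---|---|---|
| $\mathbb R^d$ | $L$-smoothness only | $\Omega(dT)$ if $d\gtrsim T\log T$ (Xia and Yuan, 2026) | $\mathcal O(dT)$ (Nesterov and Spokoiny, 2017) |
| $\mathbb R^d$ | nuclear norm $\le rL$ | $\Omega(rT)$ if $rT\le d$ (Peng et al., 2026) | $\mathcal O(rT)$ (Akiyama, 2026; Peng et al., 2026) |
| $m$ known linear inequalities | nuclear norm $\le rL$, with $\log^2(\bar mT)\lesssim r\le\bar m$ | $\widetilde\Omega(\bar mT)$ (**Theorem 1**) | $\mathcal O(\bar mT)$ (Theorem 2) |

Note: Tildes hide powers of $\log(\bar mT)$. The last row assumes that $\bar m$ and $T$ exceed such a power.

**A Separation Between Constrained and Unconstrained ZO.** Theorem 1 gives the lower bound $\widetilde\Omega(\bar mT)$ for objectives whose Hessians have rank $\mathcal O(\log^2(\bar mT))$ everywhere. It covers all adaptive randomized algorithms, with arbitrary query points and outputs. The dimension need only be polylogarithmic in $T$. When $m\ge d$, projected gradient descent with CGE is therefore optimal up to logarithms, and neither randomization nor low effective dimension helps.

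**The Price of a Constraint.** Theorem 2 shows that $\mathcal O((\bar m+r)T)$ queries suffice. It is a direct combination of CGE and RGE, included to show that Theorem 1 is tight. Up to logarithms, each inequality costs one query per gradient step until the number of inequalities reaches $d$.

### 1.2 Related Work

**Constrained ZO.** Jin et al. (2025) obtain $\mathcal O(d/\epsilon^4)$ queries for black-box constraints, with adjustable cost per step. Finite-difference trust-region methods attain $\mathcal O(d/\epsilon^2)$ for composite problems such as $\ell_1$ and minimax problems (Davar and Grapiglia, 2024). Random-subspace methods reduce the cost of one constrained step (Nozawa et al., 2023; Zhang and Zardini, 2026). Theorem 1 limits what any such method can save overall.

**Lower Bounds for ZO.** Xia and Yuan (2026) prove the unconstrained bound $\Omega(dT)$ without logarithmic loss. By the $\mathcal O(rT)$ upper bound, any family that proves it must have Hessians of nuclear norm $\Omega(dL)$. Peng et al. (2026) is the closest work. They assume that the Hessians are dominated by one matrix of trace at most $EL$, with $ET\le d$. Without constraints, they show that deterministic algorithms need $\widetilde\Theta(d\min\{T,\sqrt{ET}\})$ queries, while randomized ones need $\Theta(ET)$. Our Corollary 2 shows that linear constraints impose the deterministic lower bound on randomized algorithms too.

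**Techniques.** Gated chains of monotone terms are due to Carmon et al. (2020). Nested versions appear in Xia and Yuan (2026) and in the fixed-dimension lower bounds of arXiv:2612.42959. Our binary tree is a variant of these ideas. Reducing exact values to linear measurements of a hidden vector is also standard, and is used by both Xia and Yuan and Peng et al. Our oscillating test is inspired by the hardness of estimating nonsmooth functionals (Cai and Low, 2011) and of learning periodic functions (Shamir, 2018). The new ingredient is a linear program whose solution passes a test that cannot be passed reliably from few linear measurements of its cost vector.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm. The nuclear norm is $\|\cdot\|_*$. For a closed convex set $\mathcal X$, the projection is $\mathcal P_{\mathcal X}$ and the normal cone is $N_{\mathcal X}(x)$. Logarithms are natural.

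### 2.1 Assumptions and Stationarity Measure

**Assumption 1.** The feasible set $\mathcal X$ is given by at most $m$ affine inequalities, contains $0$, and is known to the algorithm.

**Assumption 2.** The function $h$ is $C^2$, and $h(0)-\inf_{\mathcal X}h\le\Delta$. For all $x\in\mathbb R^d$,

$$\|\nabla^2h(x)\|\le L,\qquad\|\nabla^2h(x)\|_*\le rL,\qquad\|\nabla h(x)\|\le\Lambda.$$

Here $r\ge1$. The constant $\Lambda\ge\sqrt{2L\Delta}$ is arbitrary and appears in no query bound.

A lower bound is strongest when the goal is weak, so we only ask for a point near an approximate KKT point.

**Definition 1.** A point $\hat x\in\mathbb R^d$ is *$\epsilon$-stationary* if some $x\in\mathcal X$ satisfies

$$\|x-\hat x\|\le\epsilon/L\qquad\text{and}\qquad\operatorname{dist}\big(0,\nabla h(x)+N_{\mathcal X}(x)\big)\le\epsilon.$$

This covers the projected gradient $G_\alpha(x)=(x-\mathcal P_{\mathcal X}[x-\alpha\nabla h(x)])/\alpha$. It also covers the Moreau-envelope measure of Jin et al. (2025). That measure uses $\Phi=h+\bar y\sum_j[c_j]_+$, which is the maximum of the Lagrangian over multipliers in $[0,\bar y]^m$, and $\Phi_{1/2L}(\hat x)=\min_x\{\Phi(x)+L\|x-\hat x\|^2\}$.

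**Lemma 1.** *Under Assumptions 1 and 2, $\hat x$ is $\epsilon$-stationary in each of the following cases:*

1. *$\|G_\alpha(\hat x)\|\le\epsilon/2$ for some $0<\alpha\le1/L$.*
2. *$\|\nabla\Phi_{1/2L}(\hat x)\|\le\epsilon$, and $\bar y$ exceeds a threshold that depends only on the constraints and on $\Lambda+\epsilon$.*

The proof is in Appendix C.

### 2.2 Zeroth-Order Algorithms

An algorithm knows $\mathcal X$ and all parameters. Each query is a point of $\mathbb R^d$, chosen as a measurable function of a random seed and the earlier answers. The answer is the exact value of $h$. The output need not have been queried. Computation and memory are unlimited.

## 3 A Lower Bound Under Linear Constraints

In this section, we construct the hard problems and state their query complexity.

### 3.1 Instance Design

An objective with a low-rank Hessian barely notices isotropic noise, which is why RGE is efficient. Hiding a Gaussian direction $g$ is therefore not enough, since a noisy unbiased estimate of $g$ serves almost as well as $g$ itself. We instead let the constraints compute a nonlinear function of $g$, and make progress depend on a rapidly oscillating part of that function.

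Set

$$n=\lceil20\log(\bar mT)\rceil,\qquad\omega=\sqrt n,\qquad\gamma=\frac1{8n},\qquad\delta=n^{-5},\qquad\lambda=n^{-6}.$$

Let $B$ and $2^k$ be the largest powers of two with

$$B\le\frac{\bar m}{4n^7},\qquad 2^k\le\frac{T}{80n^{35}}.\tag{2}$$

Under the hypothesis of Theorem 1 below, $n$ exceeds any prescribed absolute constant, and

$$n^6\le B\le e^{n/20},\qquad 1\le k\le n/10.\tag{3}$$

**A cell.** Take a $B\times B$ Hadamard matrix whose first row is all ones. Delete that row and divide by $\sqrt B$. The resulting matrix $H$ has $B-1$ orthonormal rows $H_j$.

A *cell* has the variable $z=(u,t,s)/\sqrt B$, where $u,t\in\mathbb R^B$ and $s\in\mathbb R^{B-1}$. Its feasible set $Q$ is given by

$$|u_i|\le n,\qquad 2au_i-a^2\le t_i\le n^2\quad(a\in\delta\mathbb Z\cap[-n,n]),\qquad|(Ht)_j|\le s_j\le n,$$

for all $i,j$. These are at most $3n^6B$ linear inequalities.

The hidden data of a cell are independent vectors $g\sim\mathcal N(0,I_B)$ and $\xi\sim\mathcal N(0,I_{B-1})$. Put

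$$Y=H(g\odot g),\qquad w=-\cos(\omega Y)+8\xi,$$

with the cosine taken entrywise. The *cost* $\varphi$ and the *test* $\zeta$ are the linear forms

$$\varphi(z)=\frac1B\Big(\sum_i(t_i-2g_iu_i)+\lambda\sum_js_j\Big),\qquad\zeta(z)=\frac1B\langle w,s\rangle.$$

The *target* $z^\circ$ has $u^\circ=g$, $t^\circ=g\odot g$ and $s^\circ_j=|Y_j|$. We call the data *good* if

$$\|g\|_\infty\le n,\qquad\|Y\|_\infty\le n,\qquad\|w\|\le10\sqrt B,\qquad\zeta(z^\circ)\ge2\gamma.$$

For good data, $z^\circ\in Q$, and minimizing $\varphi$ over $Q$ leads close to $z^\circ$.

**The feasible set.** We use $n$ cells $z^1,\dots,z^n\in Q$ and a complete binary tree of height $k$, whose leaves have height $0$. For each height $j<k$, there is a left and a right *register* in $\mathbb R^n$. All left children of height $j$ share the first, and all right children of height $j$ share the second. The root has its own register. A register $p$ of height $j$ is constrained by $\|p\|_\infty\le4\sigma_j$, where $\sigma_j=2^{j/2}$.

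By (2), this uses at most $\bar m$ variables and at most $\bar m$ inequalities. Any remaining coordinates are free and unused. Call the resulting polyhedron $\mathcal X_0$. It is deterministic and contains $0$. All inequalities are strict when $u=0$, $t$ and $s$ are all-ones vectors, and the registers are zero.

**The objective.** Fix smooth nondecreasing functions $\chi:\mathbb R\to[0,1]$ and $\psi:\mathbb R\to[0,10]$ such that:

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$;
- $\psi'=1$ on $[-4,4]$ and $\psi'=0$ outside $[-5,5]$.

Every node $v$ receives an independent uniform *key* $\pi_v\in\{\pm1\}^n$. If $v$ has height $j$ and register $p$, define

$$\theta^v=\frac{\pi_v\odot p}{\sigma_j},\qquad I_v^a=\prod_{i=1}^n\chi(\theta^v_i-a)\quad(a=0,1,3),\qquad P_v=\sigma_j^2\sum_{i=1}^n\psi(\theta^v_i).$$

Every leaf $v$ also receives independent data for each of the $n$ cells, with costs $\varphi_{v,\ell}$ and tests $\zeta_{v,\ell}$. The leaf is good if all these data are good, and we then set

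$$F_v=n^2\sum_{\ell=1}^n\psi\big(-\varphi_{v,\ell}(z^\ell)/n^2\big),\qquad\Gamma_v=\prod_{\ell=1}^n\chi\big(\zeta_{v,\ell}(z^\ell)/\gamma\big).\tag{4}$$

Otherwise, the leaf is *bad*, and we set $F_v=0$ and $\Gamma_v=1$.

Let $D_j=2^j(10n^3+20n(j+1))$. For a node $v$ of height $j$, with left and right children $v^-$ and $v^+$ when $j\ge1$, define

$$U_v=\begin{cases}F_v+\Gamma_vP_v,&j=0,\\ W_{v^-}+I^3_{v^-}\big(W_{v^+}+I^3_{v^+}P_v\big),&j\ge1,\end{cases}\qquad W_v=(1-I_v^1)U_v+D_jI_v^1+I_v^0P_v.\tag{5}$$

Write $W=W_{\rm root}$. The hard problem is

$$h(x)=-\frac{L\nu^2}{n^6}\,W(x/\nu),\qquad\mathcal X=\nu\mathcal X_0,\qquad\nu=\frac{2\epsilon n^{19}}{L}.\tag{6}$$

Informally, a leaf reveals its key once all its tests are passed, and an internal node reveals its key once both children are finished. Moving a register to the key switches off the subtree below it. Only one leaf is active at any point, so the Hessian has low rank and all leaves can reuse the same constraints.

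### 3.2 Complexity Results

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\bar m,T\ge2$ and $\kappa=\log^C(\bar mT)$, and suppose that $\min\{\bar m,T\}\ge\kappa$. Then there is a polyhedron $\mathcal X\subset\mathbb R^d$ with nonempty interior that satisfies Assumption 1 and for which the following holds.*

*For every randomized algorithm with at most $\bar mT/\kappa$ queries, there is an $h\in C^\infty(\mathbb R^d)$ such that:*

1. *$\sup h-\inf h\le\Delta$, and $\|\nabla^2h(x)\|\le L$ for all $x\in\mathbb R^d$;*
2. *$\operatorname{rank}\nabla^2h(x)\le C\log^2(\bar mT)$ for all $x\in\mathbb R^d$;*
3. *$h$ depends on $x$ only through at most $T$ linear forms;*
4. *the algorithm outputs an $\epsilon$-stationary point with probability at most $1/4$.*

The proof is in Appendix A. Property 1 implies $\|\nabla h\|\le\sqrt{2L\Delta}$. Hence $h$ satisfies Assumption 2 with $r=C\log^2(\bar mT)$. Together with Theorem 2 below, this determines the complexity.

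**Corollary 1.** *Suppose that the hypothesis of Theorem 1 holds and $C\log^2(\bar mT)\le r\le\bar m$. Under Assumptions 1 and 2, the worst-case number of queries needed to find an $\epsilon$-stationary point with probability $2/3$ is*

$$\widetilde\Theta\big(\min\{m,d\}\,L\Delta/\epsilon^2\big).$$

Some analyses of ZO make the stronger assumption that one matrix of small trace dominates all Hessians. The factor $\bar m$ persists under this assumption.

**Corollary 2.** *Suppose that the hypothesis of Theorem 1 holds, $T\ge\kappa^2$, and $E\ge1$. Restrict attention to objectives with $-M\preceq\nabla^2h(x)\preceq M$ for all $x$, where $M$ is an unknown matrix with $\|M\|\le L$ and $\operatorname{tr}M\le EL$. Success probability $2/3$ still requires more than $\bar m\min\{T,\sqrt{ET}\}/\kappa$ queries.*

*Proof.* Let $\vartheta=\min\{1,\sqrt{E/T}\}$. Apply Theorem 1 with $\vartheta L$ in place of $L$, which replaces $T$ by $\vartheta T\ge\sqrt T\ge\kappa$. Decreasing $L$ only relaxes Definition 1. Take $M$ to be $\vartheta L$ times the projection onto the span of the linear forms in property 3. Its trace is at most $\vartheta^2LT\le EL$. ∎

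## 4 A Matching Block Method

In this section, we show that the dependence on $m$ in Theorem 1 can be attained.

### 4.1 Algorithm Design

Let $V$ be the span of the constraint normals, with orthonormal basis $v_1,\dots,v_p$, where $p\le\bar m$. The method uses CGE on $V$ and RGE on $V^\perp$, where the constraints have no effect. Write $D_\eta(x,v)=(h(x+\eta v)-h(x))/\eta$.

**Algorithm 1** (Projected descent with a hybrid block estimator)

1. **Input:** $x_0=0$, number of steps $K$, batch size $b$, step size $\alpha$, radius $\eta$.
2. For $t=0,\dots,K-1$, draw independent standard Gaussian vectors $u_1,\dots,u_b$ in $V^\perp$ and set
$$x_{t+1}=\mathcal P_{\mathcal X}\Big[x_t-\alpha\sum_{i=1}^pD_\eta(x_t,v_i)v_i-\frac\alpha b\sum_{i=1}^bD_\eta(x_t,u_i)u_i\Big].$$
3. **Output:** a uniformly random iterate among $x_0,\dots,x_{K-1}$.

### 4.2 Convergence Result

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $T\ge1$. Set $K=\lceil120T\rceil$, $b=\lceil r\rceil$, $\alpha=1/(4L)$ and $\eta=\Delta/(K\Lambda(d+2)^{3/2})$. Then Algorithm 1 uses $\mathcal O((\bar m+r)T)$ queries and outputs an $\epsilon$-stationary point with probability at least $2/3$.*

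The proof is in Appendix B. For $m=0$, this is the rate of Akiyama (2026) and Peng et al. (2026).

## 5 Discussions

First, Theorem 1 bounds what the choice of block size can achieve in the worst case. Any method with $b$ queries per step needs $\widetilde\Omega(\bar mT/b)$ steps, whatever its estimator, memory or dual update. A general theory of the savings from tuned block sizes observed by Jin et al. (2025) must therefore use more than the low effective dimension of the objective and constraints.

Second, the difficulty comes from inequalities. Known linear equalities are harmless, because RGE can be run inside the affine subspace they define.

Third, the result has two limits. The proof loses a factor of order $\log^{43}(\bar mT)$, which we have not tried to reduce, so the statement is asymptotic. Also, our polyhedron couples its coordinates through $H$, and the argument needs this coupling. We do not determine the complexity on decomposable sets such as boxes.

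## 6 Conclusion

We have determined, up to logarithmic factors, the query complexity of smooth nonconvex ZO over a known polyhedron when the effective dimension is small. Each inequality costs one function value per gradient step, up to the ambient dimension. The gap between constrained and unconstrained ZO is thus a property of the problem, and no estimator can close it. The complexity on boxes and the exact logarithmic factors remain open.

## References

- Akiyama, S. (2026). Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.
- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184.
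- Davar, D. and Grapiglia, G. N. (2024). TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv:2410.09165.
- *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.
- Jin, R., Zhou, Y., Tang, Y., Song, J., and Gao, S. (2025). Query-efficient zeroth-order algorithms for nonconvex constrained optimization. arXiv:2510.19165.
- Malladi, S., et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
- Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17.
- Nozawa, R., Poirion, P.-L., and Takeda, A. (2023). Randomized subspace gradient method for constrained optimization. arXiv:2307.03335.
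- Peng, Y., Tang, Z., and Jia, W. (2026). Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.
- Shamir, O. (2018). Distribution-specific hardness of learning neural networks. *Journal of Machine Learning Research*, 19.
- Xia, Y. and Yuan, X.-T. (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Yue, P., Yang, L., Fang, C., and Lin, Z. (2023). Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.
- Zhang, R. and Zardini, G. (2026). Random-subspace sequential quadratic programming for constrained zeroth-order optimization. arXiv:2604.02202.

# Appendices

## A Proof of Theorem 1

Throughout, $n$ is sufficiently large and (3) holds. Taking $C$ large ensures this, as well as $\kappa\ge n^{43}$. The constant $c>0$ and all constants in $\mathcal O(\cdot)$ are absolute.

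### A.1 Supporting Lemmas for Theorem 1

The three lemmas concern a single cell. The first shows that the target usually passes the test.

**Lemma 2.** *The data of a cell are good with probability $1-\mathcal O(n^{-2})$.*

*Proof.* Each row of $H$ has $B/2$ entries of each sign. Pair them and write $g_i^2-g_{i'}^2=(g_i+g_{i'})(g_i-g_{i'})$. This shows that $Y_j$ has the law of $\tau Z$, where $Z\sim\mathcal N(0,1)$ is independent of $\tau\ge0$, and $B\tau^2/4$ is chi-square with $B/2$ degrees of freedom. Thus $\mathbb E\tau^2=2$, $\mathbb E\tau^4=\mathcal O(1)$, and $\mathbb P(\tau\notin[1,2])\le2e^{-cB}$.

Also, $\|w\|\le\sqrt B+8\|\xi\|$. By Gaussian tail bounds, the first three conditions for good data fail with probability $\mathcal O(Be^{-n^2/8}+Be^{-cB})=\mathcal O(n^{-2})$.

For the last condition, let $\Psi(y)=-|y|\cos(\omega y)$. Then

$$\zeta(z^\circ)=S(g)+\frac8B\langle\xi,s^\circ\rangle,\qquad S(g)=\frac1B\sum_j\Psi(Y_j).$$

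Three integrations by parts give

$$\int_0^\infty ye^{-y^2/2}\cos(ay)\,dy=-a^{-2}+\mathcal O(a^{-3}).$$

Hence, for $\tau\in[1,2]$,

$$\mathbb E[\Psi(\tau Z)\mid\tau]=\sqrt{\frac2\pi}\,\frac{1+\mathcal O(1/\omega)}{\tau\omega^2}\ge\frac{0.35}n.$$

The event $\tau\notin[1,2]$ contributes $\mathcal O(e^{-cB/2})$ to the mean, by Cauchy–Schwarz. Therefore $\mathbb E\zeta(z^\circ)\ge0.3/n$.

Almost everywhere, $\nabla S=\frac2B\,g\odot H^\top\Psi'(Y)$ and $|\Psi'(y)|\le1+\omega|y|$. The Gaussian Poincaré inequality $\operatorname{Var}S\le\mathbb E\|\nabla S\|^2$ and Cauchy–Schwarz give

$$\operatorname{Var}S\le\frac4{B^2}\sum_j\mathbb E\big[\|g\|_\infty^2(1+\omega|Y_j|)^2\big]=\mathcal O\Big(\frac{n\log B}B\Big)=\mathcal O\Big(\frac{n^2}B\Big).$$

The term $\frac8B\langle\xi,s^\circ\rangle$ has mean zero given $g$, and variance at most $128/B$. Since $2\gamma=0.25/n$, Chebyshev's inequality yields $\mathbb P(\zeta(z^\circ)<2\gamma)=\mathcal O(n^4/B)=\mathcal O(n^{-2})$. ∎

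The second lemma shows that a feasible point that fails the test is far from stationary.

**Lemma 3.** *Let the data be good, and let $z\in Q$ satisfy $\zeta(z)<\gamma$. Then the unit vector $e=(z^\circ-z)/\|z^\circ-z\|$ satisfies $\partial_e\zeta>0$ and $\partial_e\varphi\le-\rho$, where $\rho=n^{-13}$.*

*Proof.* The first claim follows from $\zeta(z^\circ)\ge2\gamma$. For the second, write $\|v\|_B=\|v\|/\sqrt B$.

The grid point nearest to $u_i$ gives $t_i\ge u_i^2-\delta^2/4$. Hence

$$\bar t_i:=t_i-u_i^2+\delta^2/4\in[0,2n^2],\qquad\bar s_j:=s_j-|(Ht)_j|\in[0,n].$$

Put

$$\mathcal E=\frac1B\sum_i\big(\bar t_i+(u_i-g_i)^2\big),\qquad\mathcal S=\frac1B\sum_j\bar s_j.$$

From $t_i-g_i^2=\bar t_i+(u_i-g_i)(u_i+g_i)-\delta^2/4$, we get

$$\|t-t^\circ\|_B\le4n\sqrt{\mathcal E}+\delta^2/4.\tag{7}$$

Since $\|H\|=1$ and $\lambda n=\delta$,

$$\begin{aligned}\varphi(z)-\varphi(z^\circ)&=\mathcal E-\frac{\delta^2}4+\lambda\mathcal S+\frac\lambda B\sum_j\big(|(Ht)_j|-|(Ht^\circ)_j|\big)\\&\ge\mathcal E+\lambda\mathcal S-4\delta\sqrt{\mathcal E}-\frac{\delta^2}2\ \ge\ \frac{\mathcal E}2+\lambda\mathcal S-9\delta^2.\end{aligned}$$

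Suppose that the left-hand side is at most $\delta^2$. Then $\mathcal E\le20\delta^2$ and $\mathcal S\le10n^{-4}$. By (7),

$$\|s-s^\circ\|_B\le\sqrt{n\mathcal S}+\|t-t^\circ\|_B\le4n^{-3/2}.$$

Thus $|\zeta(z)-\zeta(z^\circ)|\le40n^{-3/2}\le\gamma$, which contradicts $\zeta(z)<\gamma$.

So $\varphi(z)-\varphi(z^\circ)>n^{-10}$. The grid point $a=0$ gives $t_i\ge0$, so $Q$ has diameter at most $2n^2$. Since $\varphi$ is linear, the claim follows. ∎

The third lemma shows that, after $B/8$ linear measurements of $g$, no point passes the test reliably. It places no restriction on the norm or feasibility of the point.

**Lemma 4.** *Let $g\sim\mathcal N(\mu,\Pi)$, where $\mu$ is arbitrary and $\Pi$ is an orthogonal projection of rank at least $7B/8$. Let $\xi$ be an independent standard Gaussian vector. Then $\mathbb P(\zeta(z)>0)\le5/6$ for every fixed $z\in\mathbb R^{3B-1}$.*

*Proof.* Fix $j\ne j'$ and a sign. Then $Y_j\pm Y_{j'}=g^\top Ag$, where $A=\operatorname{diag}(H_j\pm H_{j'})$. The vectors $H_j$, $H_{j'}$ and the all-ones vector are mutually orthogonal. So each of the four sign patterns occurs in $B/4$ coordinates, and $A$ has $B/4$ diagonal entries equal to $2/\sqrt B$.

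The span of these coordinates meets the range of $\Pi$ in dimension at least $B/8$. By the Courant–Fischer theorem, the compression of $A$ to that range has at least $B/8$ eigenvalues that are at least $2/\sqrt B$.

For $Z\sim\mathcal N(0,1)$ and real $a,a'$, we have $|\mathbb Ee^{\mathrm i(aZ^2+a'Z)}|\le(1+4a^2)^{-1/4}$. Diagonalizing the compression gives

$$\big|\mathbb Ee^{\mathrm i\omega g^\top Ag}\big|\le(1+16n/B)^{-B/32}\le e^{-n/4}\le1/B.$$

By the product formula for cosines, the matrix $\mathbb E[\cos(\omega Y)\cos(\omega Y)^\top]$ therefore has off-diagonal entries of magnitude at most $1/B$. Its diagonal entries are at most $1$, so its norm is at most $2$. Hence

$$\mathbb E\langle\cos(\omega Y),s\rangle^2\le2\|s\|^2.$$

If $s=0$, then $\zeta(z)=0$. Otherwise, $\zeta(z)>0$ requires either $-\langle\cos(\omega Y),s\rangle>4\|s\|$ or $\langle\xi,s\rangle>-\|s\|/2$. These events have probabilities at most $1/8$ and $0.7$, whose sum is less than $5/6$. ∎

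### A.2 Formal Proof of Theorem 1

We work with $W$ and $\mathcal X_0$, and rescale in the last step.

**Step 1: Bound the range, smoothness and rank.** We have $0\le P_v\le10n2^j$ and $0\le F_v\le10n^3$. Since $D_j=2D_{j-1}+20n2^j$, induction in (5) gives, on all of $\mathbb R^d$,

$$0\le U_v\le D_j,\qquad0\le W_v\le D_j+10n2^j\le20n^32^j.\tag{8}$$

For derivatives of order $i=1,2$,

$$\|\nabla^iI_v^a\|=\mathcal O\big((\sqrt n/\sigma_j)^i\big),\qquad\|\nabla^iP_v\|=\mathcal O\big(n\sigma_j^2(\sqrt n/\sigma_j)^i\big).$$

At a good leaf, $\|\nabla\varphi_{v,\ell}\|\le3n$ and $\|\nabla\zeta_{v,\ell}\|\le10$. At every leaf, $\|\nabla^iF_v\|$ and $\|\nabla^i\Gamma_v\|$ are therefore $\mathcal O(n^{3i/2})$.

Let $G_j$ and $M_j$ be the suprema of $\|\nabla W_v\|$ and $\|\nabla^2W_v\|$ over $\mathbb R^d$ and over all nodes of height $j$. The product rule gives $G_0=\mathcal O(n^{7/2})$ and $M_0=\mathcal O(n^4)$.

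Now fix an internal node $v$ and a point $x\in\mathbb R^d$. There are two cases.

- If $\min_i\theta_i^{v^-}<3$, then $I^3_{v^-}=0$ near $x$. So $U_v=W_{v^-}$ near $x$.
- Otherwise, $I^0_{v^-}=I^1_{v^-}=1$ near $x$. So $W_{v^-}=D_{j-1}+P_{v^-}$ near $x$.

In both cases, near $x$,

$$W_v=A\,W_{v'}+R\tag{9}$$

for a single child $v'$. Here $A$ is $1-I_v^1$ or $(1-I_v^1)I^3_{v^-}$, so $0\le A\le1$. Both $A$ and $R$ depend only on the registers, and

$$\|\nabla^iA\|=\mathcal O\big((\sqrt n/\sigma_j)^i\big),\qquad\|\nabla^iR\|=\mathcal O\big(n^3\sigma_j^2(\sqrt n/\sigma_j)^i\big).$$

By (8), $G_j\le G_{j-1}+\mathcal O(n^{7/2}\sigma_j)$. Summing the geometric series gives $G_j=\mathcal O(n^{7/2}\sigma_j)$. It follows that $M_j\le M_{j-1}+\mathcal O(n^4)$, and so

$$\|\nabla^2W\|=\mathcal O(n^5)\le n^6.\tag{10}$$

Iterating (9), we see that near any point $W$ depends only on the registers and on the $2n$ linear forms of one leaf. Hence

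$$\operatorname{rank}\nabla^2W\le(2k+1)n+2n\le n^2.\tag{11}$$

Globally, $W$ depends on at most $(2k+1)n+2n2^k\le T$ linear forms.

**Step 2: Locate the stationary points.** Call a node $v$ *finished* at $x$ if every entry of $\theta^v$ equals $4$.

**Lemma 5.** *Let $x\in\mathcal X_0$, and let $v$ be a node of height $j$ that is not finished at $x$. Then there is a unit feasible direction $e$ at $x$ with $\partial_eW_v\ge\rho$, of one of two types:*

- *(I) $e$ increases one entry of $\theta^v$ and changes no other variable;*
- *(II) $\min_i\theta_i^v<1$, and $e$ involves only the cells and the registers of height less than $j$.*

*Proof.* We use induction on $j$. Let $J_v=\Gamma_v$ for a leaf, and $J_v=I^3_{v^-}I^3_{v^+}$ otherwise. The function $U_v$ depends on the register of $v$ only through the factor $P_v$ in the term $J_vP_v$.

Some entry of $\theta^v$ lies in $[-4,4)$. The unit direction $e$ that increases it is feasible, and $\partial_eP_v=\sigma_j\ge1$. Moreover, $\partial_eI_v^a\ge0$, $P_v\ge0$ and $U_v\le D_j$. So (5) gives

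$$\partial_eW_v\ge(1-I_v^1)J_v+I_v^0.$$

If $\min_i\theta_i^v\ge1$, then $I_v^0=1$ and this direction works. If $\min_i\theta_i^v<1$, then $I_v^1=0$, and it works when $J_v=1$.

It remains to treat the case $\min_i\theta_i^v<1$ and $J_v<1$. Here $\partial_eW_v=\partial_eU_v$ for every direction that leaves the register of $v$ fixed. We find a direction of type II.

*Case 1: $v$ is a leaf.* Since $\Gamma_v<1$, the leaf is good and $\zeta_{v,\ell}(z^\ell)<\gamma$ for some $\ell$. Move that cell in the direction given by Lemma 3. On $Q$ we have $|\varphi_{v,\ell}|\le4n^2$, so $\psi'=1$ at the corresponding argument in (4). Thus $\partial_eF_v\ge\rho$ and $\partial_e\Gamma_v\ge0$.

*Case 2: $v^-$ is not finished.* Take the direction for $v^-$. If it has type I, then the nonnegative factor $W_{v^+}+I^3_{v^+}P_v$ is constant along it, and $\partial_eI^3_{v^-}\ge0$. If it has type II, then $I^3_{v^-}=0$ near $x$. Either way, $\partial_eU_v\ge\partial_eW_{v^-}\ge\rho$.

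*Case 3: $v^-$ is finished.* Since $J_v<1$, the node $v^+$ is not finished. Take its direction, which leaves the register of $v^-$ fixed. Along it, $I^3_{v^-}=1$, the value $W_{v^-}=D_{j-1}+P_{v^-}$ is constant, and $\partial_eI^3_{v^+}\ge0$. Hence $\partial_eU_v\ge\partial_eW_{v^+}\ge\rho$. ∎

Normal vectors have nonpositive inner product with feasible directions. Applying Lemma 5 to the root gives, for $x\in\mathcal X_0$,

$$\operatorname{dist}\big(0,-\nabla W(x)+N_{\mathcal X_0}(x)\big)<\rho\quad\Longrightarrow\quad\text{the root is finished at }x.\tag{12}$$

**Step 3: Show that the root key stays hidden.** Say that a point *hits* $v$ if all entries of $\theta^v$ are positive there. A point that is independent of $\pi_v$ hits $v$ with probability at most $2^{-n}$.

**Lemma 6.** *Let a deterministic algorithm make $N<B2^k/16$ queries to the random function $W$. Its output hits the root with probability at most $1/4$.*

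*Proof.* We may assume that the algorithm is defined on all answer sequences. Number the leaves $1,\dots,2^k$ from left to right. Call leaf $i$ and its ancestors *$i$-open*. Let $\mathcal F_i$ be generated by the keys and cell data of all nodes whose leaves lie entirely before $i$. No such node is $i$-open.

Suppose that $x$ hits no $i$-open node. Then $I_v^a(x)=0$ and $W_v(x)=U_v(x)$ for every $i$-open $v$. Follow the path from the root to leaf $i$. At a left turn, $U_v=W_{v^-}$. At a right turn, $U_v=W_{v^-}+I^3_{v^-}W_{v^+}$, where the functions $W_{v^-}$ and $I^3_{v^-}$ are determined by $\mathcal F_i$. Consequently,

$$W(x)=R_i(x)+A_i(x)\big(F_i(x)+\Gamma_i(x)P_i(x)\big),\tag{13}$$

with functions $R_i$ and $A_i$ determined by $\mathcal F_i$.

Let $\widetilde F_i$ be given by the first formula in (4), whether or not leaf $i$ is good. Put $\widetilde W_i=R_i+A_i\widetilde F_i$.

*A simulated oracle.* We answer the algorithm in phases $i=1,\dots,2^k$. Phase $i$ follows these rules:

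- If leaf $i$ is bad, the phase ends at once.
- If a query has $\zeta_{i,\ell}(z^\ell)>0$ for all $\ell$, the phase ends, and the query passes unanswered to the next phase.
- Any other query $x$ receives the answer $\widetilde W_i(x)$.
- After $q=B/8$ answers, the phase ends.

Once the algorithm has stopped, we supply dummy queries at $0$, so that all phases are defined. Call a phase *short* if it gives fewer than $q$ answers.

*Few phases are short.* Condition on $\mathcal F_i$, which determines the state at the start of phase $i$. Consider an idealized phase that answers $q$ queries by $\widetilde W_i$ and never stops early. The actual phase agrees with it until the actual phase ends.

The idealized answers depend on leaf $i$ only through the numbers $\langle g_{i,\ell},u^\ell\rangle$, one for each cell and query. Condition on these numbers for the first $j<q$ queries. This determines the next query. The vectors $\xi_{i,\ell}$ remain independent standard Gaussians. The vectors $g_{i,\ell}$ are independent of them and of each other, with laws $\mathcal N(\mu_\ell,\Pi_\ell)$, where each $\Pi_\ell$ is an orthogonal projection of rank at least $B-j$.

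Indeed, this follows by induction on $j$. Each measurement direction $u^\ell$ is determined by the earlier measurements, and conditioning on its value replaces the range of $\Pi_\ell$ by its intersection with $(u^\ell)^\perp$.

By Lemma 4, the next query makes all $n$ tests positive with probability at most $(5/6)^n$. A union bound and Lemma 2 give

$$\mathbb P(\text{phase }i\text{ is short})\le\mathcal O(1/n)+q(5/6)^n\le1/16.$$

By Markov's inequality, with probability at least $7/8$, fewer than half of the phases are short. On this event the simulator gives at least $q2^k/2>N$ answers, so it answers every query of the algorithm.

*The simulated answers are correct.* If a query is answered in phase $i$, then leaf $i$ is good and $\Gamma_i=0$ at that query. By (13), the answer equals $W$ unless the query hits an $i$-open node.

The simulation up to the end of phase $i$ depends only on $\mathcal F_i$ and the cell data of leaf $i$. It is therefore independent of the keys of the $k+1$ nodes that are $i$-open. Conditional on a given query being answered in phase $i$, it hits one of them with probability at most $(k+1)2^{-n}$. So some answer to the algorithm is incorrect with probability at most $N(k+1)2^{-n}$.

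Finally, the root is open in every phase, so the simulated output is independent of its key. If all $N$ queries are answered correctly, the real and simulated outputs coincide. The real output therefore hits the root with probability at most

$$\frac18+N(k+1)2^{-n}+2^{-n}\le\frac14,$$

where we used $N\le\bar mT\le e^{n/20}$. ∎

**Step 4: Rescale and combine the bounds.** Consider $h$ and $\mathcal X$ in (6). By (10), $\|\nabla^2h\|\le L$. By (8) and (2),

$$\sup h-\inf h\le\frac{L\nu^2}{n^6}\cdot20n^32^k=\frac{80n^{35}2^k\epsilon^2}L\le\Delta.$$

This proves property 1. Properties 2 and 3 follow from (11) and the sentence after it. All three hold for every realization of the hidden data.

Rescaling multiplies gradients by $L\nu/n^6$, and $L\nu\rho/n^6=2\epsilon$. Suppose that $\hat x$ is $\epsilon$-stationary. By (12), $\hat x/\nu$ is within distance $\epsilon/(L\nu)<1$ of a point where the root is finished. Hence $\hat x/\nu$ hits the root.

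By the maximality of $B$ and $2^k$ in (2),

$$\frac{B2^k}{16}\ge\frac{\bar mT}{20480\,n^{42}}>\frac{\bar mT}{\kappa}.$$

So Lemma 6 applies for every fixed seed of an algorithm with at most $\bar mT/\kappa$ queries. Its success probability, averaged over the seed and the hidden data, is at most $1/4$. The same bound then holds for some fixed realization of the hidden data. This proves property 4. ∎

## B Proof of Theorem 2

Fix $x\in\mathcal X$, and write $\nabla h(x)=f_V+f_\perp$ with $f_V\in V$ and $f_\perp\in V^\perp$. Since $\mathcal X$ is invariant under translations in $V^\perp$, we have $G_\alpha(x)=G_V+f_\perp$ for some $G_V\in V$. The projection inequality gives $\langle f_V,G_V\rangle\ge\|G_V\|^2$.

First consider one step with exact directional derivatives. Splitting each $u_i$ along $f_\perp$ and its orthogonal complement shows that the next iterate has the law of

$$x^+=x-\alpha G_V-\alpha\tau f_\perp+\alpha\|f_\perp\|\sqrt{\tau/b}\;Z.$$

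Here $b\tau$ is chi-square with $b$ degrees of freedom, and $Z$ is an independent standard Gaussian vector in $V^\perp\cap f_\perp^\perp$. Let $\Pi$ be the projection onto that subspace. For fixed $x'$ and $\sigma$, Gaussian integration by parts gives

$$\mathbb Eh(x'+\sigma Z)-h(x')=\frac12\int_0^{\sigma^2}\mathbb E\operatorname{tr}\big(\Pi\nabla^2h(x'+\sqrt s\,Z)\big)\,ds\le\frac{\sigma^2rL}2.$$

Apply this conditionally on $\tau$, and then use $L$-smoothness. Since $b\ge r$, $\mathbb E\tau=1$ and $\mathbb E\tau^2\le3$,

$$\mathbb Eh(x^+)\le h(x)-\Big(\alpha-\frac{L\alpha^2}2\Big)\|G_V\|^2-(\alpha-2L\alpha^2)\|f_\perp\|^2\le h(x)-\frac{\|G_\alpha(x)\|^2}{8L}.$$

Next, $|D_\eta(x,v)-\langle\nabla h(x),v\rangle|\le L\eta\|v\|^2/2$. Finite differences therefore change the gradient estimate by a vector of expected norm at most

$$\frac{L\eta}2\big(\sqrt d+\mathbb E\|u_1\|^3\big)\le L\eta(d+2)^{3/2}.$$

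The projection is nonexpansive and $h$ is $\Lambda$-Lipschitz. So the expected next value changes by at most $\Lambda\alpha L\eta(d+2)^{3/2}=\Delta/(4K)$. Summing over the steps gives

$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|G_\alpha(x_t)\|^2\le\frac{10L\Delta}K\le\frac{\epsilon^2}{12}.$$

By Markov's inequality, the output satisfies $\|G_\alpha\|\le\epsilon/2$ with probability at least $2/3$. It is then $\epsilon$-stationary by Lemma 1. Each step uses $p+b+1$ queries. ∎

## C Proof of Lemma 1

In the first case, let $x=\mathcal P_{\mathcal X}[\hat x-\alpha\nabla h(\hat x)]$. Then $\|x-\hat x\|=\alpha\|G_\alpha(\hat x)\|\le\epsilon/L$, and $G_\alpha(\hat x)-\nabla h(\hat x)\in N_{\mathcal X}(x)$. Hence

$$\operatorname{dist}\big(0,\nabla h(x)+N_{\mathcal X}(x)\big)\le(1+\alpha L)\|G_\alpha(\hat x)\|\le\epsilon.$$

In the second case, let $x$ attain the minimum that defines $\Phi_{1/2L}(\hat x)$. Then $\nabla\Phi_{1/2L}(\hat x)=2L(\hat x-x)\in\partial\Phi(x)$. So $\|x-\hat x\|\le\epsilon/(2L)$. Moreover, the convex penalty $\bar y\sum_j[c_j]_+$ has a subgradient $v$ at $x$ with $\|\nabla h(x)+v\|\le\epsilon$. In particular, $\|v\|\le\Lambda+\epsilon$.

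By Hoffman (1952), there is a constant $\beta>0$, depending only on the constraints, such that $\sum_j[c_j(x')]_+\ge\beta\operatorname{dist}(x',\mathcal X)$ for all $x'$. By convexity, every subgradient of the penalty at an infeasible point has norm at least $\bar y\beta$. If $\bar y>(\Lambda+\epsilon)/\beta$, then $x$ must be feasible. The penalty vanishes on $\mathcal X$, so $v\in N_{\mathcal X}(x)$, and $\hat x$ is $\epsilon$-stationary. ∎
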